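\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Direct Proof of Non-Asymptotic Guarantees for\\ Log-Truncated Learning under Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-truncated M-estimators have small excess risk with high probability even when the loss has infinite variance. The general theorem of Xu, Yao, Yao and Zhang, like its predecessors, is assembled from two deviation bounds for the truncated empirical risk. This paper proves it without either bound: one application of the Cauchy--Schwarz inequality controls the probability that the minimizer has large risk, and the failure probability is halved. For non-negative losses and non-decreasing truncations, a one-line inequality between real numbers replaces Cauchy--Schwarz. It removes two hypotheses and one term from the theorem, and improves $\log(1/\delta^2)$ to $\log(1/\delta)$.
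\end{abstract}

\noindent\textbf{Keywords:} heavy-tailed losses, log-truncation, excess risk bounds, ridge and elastic net penalties.

\section{Introduction}

\subsection{Backgrounds}
A single large observation can dominate the empirical mean of a heavy-tailed loss. The remedy of \citet{catoni2012} is to pass each observation through a function $\psi$ that is close to the identity near zero and grows at most logarithmically. The exponential moments of the transformed sum are then controlled by low moments of the data.

\citet{xu2023} studied penalized minimization of such a sum for a general Lipschitz loss, with a general function $\lambda$ in place of Catoni's $x^2/2$. Their main theorem, the first one in their Section 2.3, bounds the excess risk by $\lambda$-moments and a covering number. Its proof splits the excess risk into three differences. One lemma bounds the upper deviation of the truncated empirical risk at the true parameter. A second lemma bounds a lower deviation at one net point, extends it to the whole net, and transfers it to the estimator. The two resulting events are then intersected.

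\subsection{Contributions}
We never estimate the distance between the truncated empirical risk and the true risk. We bound the probability that a parameter of large risk beats a fixed competitor. This has three consequences.

\textbf{A direct proof of the general theorem.} When the estimator has large risk, its defining inequality reads $1\le UW$, where $U$ and $W$ are explicit non-negative variables whose means factor over the sample. The probability of this event is therefore at most $\sqrt{\E U\,\E W}$, and this is already the required bound. The result is Theorem~\ref{thm:main}, which contains the theorem of \citet{xu2023} with all its constants. The complete proof is Appendix~\ref{app:main}; it uses no lemma.

\textbf{A sharper bound for non-negative losses.} Here a difference of two truncated losses can be treated as a single truncated variable. Theorem~\ref{thm:pos} then follows by taking one expectation. It needs neither the weak triangle inequality for $\lambda$ nor a $\lambda$-moment of the Lipschitz constant.

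\textbf{Rates and sharpness.} The ridge and elastic net rates both follow by substitution (Corollary~\ref{cor:power}). Example~\ref{ex:sharp} shows that the square produced by Cauchy--Schwarz cannot be avoided for losses of both signs.

\subsection{Related works}
The two-deviation scheme comes from \citet[Theorem 1]{zhang2018}, who treated the absolute loss with finite variance. \citet[Theorem 4.2]{chen2021} adapted it to moments of order $\beta\in(1,2)$, and \citet[Appendix A.2]{xu2023} to general $\lambda$ and general losses. These are the closest proofs that we know. We keep Catoni's product bound, and we keep the net and the Lipschitz lower envelope of Zhang and Zhou. We dispense with the risk decomposition, both deviation lemmas, and the allocation of failure probabilities among them. \citet{brownlees2015} and \citet{fang2023} use chaining to analyze a different procedure, which minimizes Catoni's implicitly defined mean estimator.

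Our tools are classical. Comparing a finite cover of the bad parameters with one fixed parameter goes back to \citet{wald1949}. Square roots of likelihood ratios are used in this way by \citet{barron1991}, and exponential moments of contrast differences by \citet{golubev2009}. That H\"older's inequality combines exponential moment bounds better than a union bound is pointed out by \citet[Corollary 9 and Remark 10]{grunwald2023}. \citet{audibert2011} truncate \emph{differences} of losses, which leads to a min--max estimator. Our inequality \eqref{eq:pair} gives a bound of a similar form for the ordinary minimizer. We have not seen it used for these estimators before.

\subsection{Notations and organizations}
We write $x_+=\max(x,0)$, and $\|\theta\|_0$ is the number of non-zero coordinates of $\theta$. A $\kappa$-net of $\Theta\subset\R^p$ is a subset of $\Theta$ that comes within Euclidean distance $\kappa$ of every point of $\Theta$. The least size of such a net is $N(\Theta,\kappa)$.

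Section~\ref{sec:main} states the assumptions and the two theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} a short discussion. The proofs are in the appendix.

\section{Log-truncated estimation and main results}\label{sec:main}

\subsection{Problem setup}
Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)$. For a function $g$ of one observation, $\E g$ means $\E g(Z)$. Each $\theta\in\Theta\subset\R^p$ has a measurable real-valued loss $l_\theta(z)=l(y,x,\theta)$ and a risk $R_l(\theta)=\E l_\theta$. The set of minimizers of $R_l$ over $\Theta$ is $\Theta^*$.

\subsection{Log-truncated loss and the estimators}
Let $\psi:\R\to\R$ satisfy
\begin{equation}\label{eq:psi}
-\log[1-x+\lambda(|x|)]\le\psi(x)\le\log[1+x+\lambda(|x|)],\qquad x\in\R.
\end{equation}
Fix $\alpha>0$ and a penalty $\Omega:\Theta\to[0,\infty)$. The estimator is any measurable choice of
\begin{equation}\label{eq:est}
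\hat\theta_n\in\mathop{\arg\min}_{\theta\in\Theta}F(\theta),\qquad
F(\theta):=\sum_{i=1}^n\psi\big(\alpha l_\theta(Z_i)\big)+n\alpha\,\Omega(\theta).
\end{equation}
The ridge estimator has $\Omega(\theta)=\rho\|\theta\|_2^2$, and the elastic net has $\Omega(\theta)=\rho\|\theta\|_2^2+\gamma\|\theta\|_1$. The conditions below are those of \citet{xu2023}, with their labels, except that $\Theta$ need not be convex.

\begin{itemize}
\item (C.1) $\lambda:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, and $\lambda(x)/x\to\infty$ as $x\to\infty$. For some function $f\ge0$ with $f(t)=o(t)$ as $t\downarrow0$, and some $c_2>0$:
\begin{itemize}
\item (C.1.1) $\lambda(tx)\le f(t)\lambda(x)$ for $t>0$ and $x\ge0$;
\item (C.1.2) $\lambda(x+y)\le c_2[\lambda(x)+\lambda(y)]$ for $x,y\ge0$.
\end{itemize}
\item (C.2) $\|\theta\|_2\le r_n<\infty$ on $\Theta$.
\item (C.3) For some measurable $H\ge0$, $|l_\theta(z)-l_\eta(z)|\le H(z)\|\theta-\eta\|_2$ for all $z$ and all $\theta,\eta\in\Theta$.
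\item (C.4) $\E\lambda(H)<\infty$.
\item (C.5) $V:=\sup_{\theta\in\Theta}\E\lambda(|l_\theta|)<\infty$.
\end{itemize}
In their notation, $H$ is $H_{Y,X}$ and $V$ is $R_{\lambda\circ l}(\Theta)$. Since $\lambda$ is superlinear, $\E H$ and $\sup_\theta\E|l_\theta|$ are finite. We compare the risk of $\hat\theta_n$ with
\begin{equation}\label{eq:oracle}
R^\Omega:=\inf_{\theta\in\Theta}\{R_l(\theta)+\Omega(\theta)\}
\le\inf_{\theta\in\Theta}R_l(\theta)+\inf_{\theta^*\in\Theta^*}\Omega(\theta^*).
\end{equation}

\subsection{Main results}
The \emph{first main result} allows losses of both signs and does not require $\psi$ to be monotone.

\begin{theorem}\label{thm:main}
Assume (C.1)--(C.5), and let $\kappa>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_l(\hat\theta_n)-R^\Omega\le
\underbrace{2\kappa\E H+\frac{c_2f(\alpha\kappa)}{\alpha}\E\lambda(H)+\frac{(c_2+1)f(\alpha)}{\alpha}V}_{=:\,\Delta}
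+\frac1{n\alpha}\log\frac{N(\Theta,\kappa)}{\delta^2}.
\end{equation}
If $\kappa=1/n$ and $\alpha$ solves $n(c_2+1)Vf(\alpha)=\log[N(\Theta,1/n)/\delta^2]$, the right side equals
\[
\frac{2\E H}{n}+\frac{c_2\E\lambda(H)}{\alpha}f\Big(\frac\alpha n\Big)+\frac2{n\alpha}\log\frac{N(\Theta,1/n)}{\delta^2}.
\]
\end{theorem}

\begin{remark}
For the ridge penalty, \eqref{eq:oracle} reads $R^\Omega\le\inf_\Theta R_l+\rho\|\Theta^*\|_2^2$, where $\|\Theta^*\|_2=\inf_{\Theta^*}\|\theta^*\|_2$. Thus Theorem~\ref{thm:main} gives both assertions of the main theorem of \citet{xu2023}. That theorem has confidence $1-2\delta$, and its first assertion has an additional factor $2$ in front of $\E\lambda(H)$.
\end{remark}

The \emph{second main result} covers, among others, the quantile, logistic and negative binomial losses.

\begin{theorem}\label{thm:pos}
Let $l_\theta\ge0$ for all $\theta\in\Theta$, and let $\psi$ be non-decreasing. Assume (C.1)--(C.5), with (C.1.2) omitted and (C.4) weakened to $\E H<\infty$. For $\kappa>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
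\begin{equation}\label{eq:pos}
R_l(\hat\theta_n)-R^\Omega\le2\kappa\E H+\frac{2f(\alpha)}{\alpha}V+\frac1{n\alpha}\log\frac{N(\Theta,\kappa)}{\delta}.
\end{equation}
\end{theorem}

\begin{remark}
Condition (C.1.2) gives $\lambda(2^k)\le(2c_2)^k\lambda(1)$, so superlinear growth forces $c_2>1$. Hence \eqref{eq:pos} is sharper than \eqref{eq:main}. \citet{xu2023} define $\lambda$ on the positive half-line and evaluate it at the loss, and their proof takes $\psi$ non-decreasing. Under that literal reading, Theorem~\ref{thm:pos} alone implies their theorem. Theorem~\ref{thm:main} also covers quasi-likelihood losses that take negative values.
\end{remark}

\section{Examples for Theorem \ref{thm:main}}\label{sec:ex}
In this section $\lambda(x)=x^\beta/\beta$ with $\beta\in(1,2)$, so that $f(t)=t^\beta$ and $c_2=2^{\beta-1}$.

\subsection{Ridge and elastic net regressions}

\begin{corollary}\label{cor:power}
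Assume (C.2)--(C.5) and $A:=(2^{\beta-1}+1)V>0$. For $\delta\in(0,1)$, let
\[
L=\log(\delta^{-2})+p\log(1+2nr_n).
\]
If $\|\theta\|_0\le s_n$ on $\Theta$ for an integer $1\le s_n\le p$, one may instead let
\[
L=\log\frac{\delta^{-2}}{\sqrt{2es_n}}+s_n\log\Big[(1+2nr_n)\frac{ep}{s_n}\Big].
\]
Take $\alpha=[L/(nA)]^{1/\beta}$. With probability at least $1-\delta$,
\[
R_l(\hat\theta_n)-R^\Omega\le\frac{2\E H}{n}+\Big[2A+\frac{2^{\beta-1}\E H^\beta}{\beta n^\beta}\Big]\Big(\frac{L}{nA}\Big)^{(\beta-1)/\beta}.
\]
\end{corollary}

By \eqref{eq:oracle} and $n^{-\beta}\le1$, the two choices of $L$ give the bounds in the second and third theorems of \citet{xu2023}. For the third, we minimize over a sparse set, as their proof does. Their final display has $2es_n$ where their covering lemma and their choice of $\alpha$ have $\sqrt{2es_n}$; we read this as a misprint.

\subsection{A loss of both signs}

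\begin{example}[The exponent of $\delta$ is sharp]\label{ex:sharp}
Let $\psi(x)=\operatorname{sign}(x)\log[1+|x|+\lambda(|x|)]$. It satisfies \eqref{eq:psi}, because comparing derivatives gives $1+\lambda(x)\ge\sqrt{1+x^2}$ for $x\ge0$. Take $\Theta=\{-1,1\}$, $\Omega=0$, $l_\theta=\theta Y$ and $H=|Y|$. Fix $\alpha$, let $n$ be large, and define $M$ by $\lambda(\alpha M)=e^{n\psi(\alpha)}$. Let $Y=-M$ with probability $M^{-\beta}$, and $Y=1$ otherwise. Then $\E|Y|^\beta\le2$, and $\E Y\to1$ as $n\to\infty$.

If $Y_1=-M$, then $F(1)\le(n-1)\psi(\alpha)-\psi(\alpha M)<0$ and $F(-1)=-F(1)$, so $\hat\theta_n=1$. The excess risk therefore equals $2\E Y$ with probability at least $M^{-\beta}=\lambda(\alpha)e^{-n\psi(\alpha)}$. Suppose that \eqref{eq:main} held with $\delta^a$ in place of $\delta^2$. Taking $\delta=M^{-\beta}/2$ and $\kappa=1/n$, and letting $n\to\infty$, we would get
\[
2\le\frac{2(c_2+1)}{\beta}\alpha^{\beta-1}+a\frac{\psi(\alpha)}{\alpha}.
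\]
Letting $\alpha\to0$ gives $a\ge2$.
\end{example}

\section{Discussion and Future Study}\label{sec:disc}
In the earlier proofs, $\delta^2$ arises from intersecting two events. Theorem~\ref{thm:pos} and Example~\ref{ex:sharp} show when it is really needed. With losses of both signs, one outlier can make a good parameter look very bad and a bad parameter look very good at the same time. A non-negative loss rules out the second effect. The tuning of $\alpha$ still depends on $V$, and we have not addressed choosing it from the data.

\appendix
\section{Proofs}

\subsection{The proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Fix $\theta_0\in\Theta$, $t\in\R$, and a $\kappa$-net $\mathcal N$ of size $N=N(\Theta,\kappa)$. Put
\begin{equation}\label{eq:bad}
\mathcal A=\{R_l(\hat\theta_n)>t\},\qquad J=\{\eta\in\mathcal N:R_l(\eta)>t-\kappa\E H\}.
\end{equation}
By (C.3), $R_l$ is $\E H$-Lipschitz. So on $\mathcal A$, the estimator is within $\kappa$ of a point of the deterministic set $J$. Whenever $\|\theta-\eta\|_2\le\kappa$, \eqref{eq:psi}, (C.3) and the monotonicity of $\lambda$ give
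\begin{align*}
e^{\psi(\alpha l_{\theta_0})}&\le u:=1+\alpha l_{\theta_0}+\lambda(\alpha|l_{\theta_0}|),\\
e^{-\psi(\alpha l_\theta)}&\le v_\eta:=1-\alpha l_\eta+\alpha\kappa H+\lambda(\alpha|l_\eta|+\alpha\kappa H).
\end{align*}
In particular $u,v_\eta>0$. Since $\hat\theta_n$ minimizes $F$ and $\Omega\ge0$, on $\mathcal A$ we have
\[
1\le e^{F(\theta_0)}e^{-F(\hat\theta_n)}\le
\underbrace{e^{n\alpha\Omega(\theta_0)}\prod_{i=1}^nu(Z_i)}_{U}\;\cdot\;
\underbrace{\sum_{\eta\in J}\prod_{i=1}^nv_\eta(Z_i)}_{W}.
\]
By Cauchy--Schwarz and the independence of the $Z_i$,
\[
\PP(\mathcal A)^2\le\big(\E\sqrt{UW}\big)^2\le\E U\,\E W=e^{n\alpha\Omega(\theta_0)}\sum_{\eta\in J}(\E u\,\E v_\eta)^n.
\]
For $\eta\in J$, conditions (C.1.1) and (C.1.2) give
\[
\E u\le1+\alpha R_l(\theta_0)+f(\alpha)V,\qquad
\E v_\eta\le1-\alpha t+2\alpha\kappa\E H+c_2f(\alpha)V+c_2f(\alpha\kappa)\E\lambda(H).
\]
Using $1+x\le e^x$ and taking the infimum over $\theta_0$, we obtain
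\[
\PP(\mathcal A)^2\le Ne^{n\alpha(R^\Omega+\Delta-t)}.
\]
The choice $t=R^\Omega+\Delta+(n\alpha)^{-1}\log(N/\delta^2)$ proves \eqref{eq:main}. The second assertion is a substitution.
\end{proof}

\subsection{The proof of Theorem \ref{thm:pos}}
\begin{proof}
Fix $\theta_0$ and $t$, and define $\mathcal A$ and $J$ by \eqref{eq:bad}. For $\eta\in J$, put
\[
g_\eta=(l_\eta-\kappa H)_+,\qquad w_\eta=e^{\psi(\alpha l_{\theta_0})-\psi(\alpha g_\eta)}.
\]
Then $\E g_\eta\ge t-2\kappa\E H$. Also $0\le g_\eta\le l_\theta$ for every $\theta\in\Theta$ within $\kappa$ of $\eta$, including $\theta=\eta$. Since $\psi$ is non-decreasing, on $\mathcal A$ we have
\[
1\le e^{F(\theta_0)-F(\hat\theta_n)}\le e^{n\alpha\Omega(\theta_0)}\sum_{\eta\in J}\prod_{i=1}^nw_\eta(Z_i).
\]
Lemma~\ref{lem:pair} below gives $\E w_\eta\le1+\alpha[R_l(\theta_0)-t+2\kappa\E H]+2f(\alpha)V$. Taking expectations, and then the infimum over $\theta_0$, yields
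\[
\PP(\mathcal A)\le N(\Theta,\kappa)\exp\Big\{n\alpha\Big[R^\Omega+2\kappa\E H+\frac{2f(\alpha)}{\alpha}V-t\Big]\Big\}.
\]
Choose $t$ so that the right side equals $\delta$.
\end{proof}

\begin{lemma}[Difference of two truncations]\label{lem:pair}
Under the assumptions of Theorem~\ref{thm:pos},
\begin{equation}\label{eq:pair}
e^{\psi(x)-\psi(y)}\le1+x-y+\lambda(x)+\lambda(y),\qquad x,y\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Condition (C.1.1) with $x=0$ and small $t$ gives $\lambda(0)=0$, so $\psi(0)=0$ by \eqref{eq:psi}. Thus $a=e^{\psi(x)}\ge1$ and $b=e^{-\psi(y)}\le1$. From $(a-1)(1-b)\ge0$ we get $ab\le a+b-1$. Now bound $a$ and $b$ by \eqref{eq:psi}.
\end{proof}

\subsection{The proof of Corollary \ref{cor:power}}
\begin{proof}
We use the standard volume argument \citep[Section 4.2]{vershynin2018}. A maximal subset of $\Theta$ with mutual distances greater than $\kappa$ is a $\kappa$-net. The balls of radius $\kappa/2$ around its points are disjoint and lie in a ball of radius $r_n+\kappa/2$. Hence $N(\Theta,\kappa)\le(1+2r_n/\kappa)^p$. In the sparse case, apply this to the part of $\Theta$ in each coordinate subspace of dimension $s=s_n$. By Stirling's bound $s!\ge\sqrt{2\pi s}\,(s/e)^s$, the number of these subspaces is
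\[
\binom ps\le\frac{p^s}{s!}\le\frac{(ep/s)^s}{\sqrt{2es}}.
\]
In both cases $\log[N(\Theta,1/n)/\delta^2]\le L$. Insert this in \eqref{eq:main} with $\kappa=1/n$, and use $L/(n\alpha)=A\alpha^{\beta-1}$.
\end{proof}

\end{document}
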